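\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\err}{err}
\newcommand{\K}{\mathbf{K}}
\newcommand{\U}{\mathbf{u}}
\newcommand{\V}{\mathbf{v}}
\newcommand{\Sig}{{\boldsymbol\sigma}}
\newcommand{\Alpha}{{\boldsymbol\alpha}}
\newcommand{\Tau}{{\boldsymbol\tau}}
\newcommand{\Rad}{\widehat{\mathfrak R}_S}

\title{A Short Proof of the Rademacher Bounds for Learning Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cortes, Mohri and Rostamizadeh bounded the Rademacher complexity of
learning a convex combination of $p$ kernels in terms of the traces of
the kernel matrices, and deduced that it grows at most like
$\sqrt{\log p}$. We prove their theorem by the Cauchy--Schwarz
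inequality followed by one chain of four elementary inequalities. The
proof involves no combinatorics and cites no moment or concentration
inequality. It also replaces their factor $2e\lceil\log p\rceil$ by
$2\log(2p)$. The same chain gives their $p^{1/4}$ bound for $L_2$
regularization.
\end{abstract}

\section{Introduction}

A kernel method is only as good as the kernel it is given. One way to
ease this choice is to supply $p$ base kernels and let the algorithm
learn a combination of them together with the predictor. The
statistical question is then how much this freedom costs as $p$ grows.

For convex combinations, a sample of size $m$, margin $\rho$, and
kernels bounded by $R^2$, Lanckriet et al.\ \cite{lanckriet} obtained
a complexity term of order $\sqrt{pR^2/(\rho^2m)}$. Srebro and
Ben-David \cite{srebro} reduced it to $\sqrt{(p+R^2/\rho^2)/m}$, up to
logarithmic factors. Cortes, Mohri and Rostamizadeh
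\cite[Theorem~1]{cmr09} then showed that the empirical Rademacher
complexity of the hypothesis set $H_p$ satisfies
\begin{equation}
\label{eq:cmr}
\Rad(H_p)\le\frac{\|\Tau\|_r}{m\rho}
\qquad\text{and}\qquad
\Rad(H_p)\le\sqrt{\frac{2e\lceil\log p\rceil R^2/\rho^2}{m}} .
\end{equation}
In the first bound, $r$ is any positive even integer and
$\tau_k=\sqrt{r\Tr[\K_k]}$, where $\K_k$ is the $k$th kernel matrix.
The second bound holds for $p>1$. This is the theorem we reprove.

The original proof uses a block version of H\"older's inequality,
expands the $r$th moment of a sum of randomly signed feature vectors,
discards the odd terms, and compares two families of multinomial
coefficients. A finer combinatorial analysis by the same authors
\cite{cmr10} lowers the constant $2e$ to $\frac{23}{22}e$. The
shortest derivation that we know of, and the closest work to ours, is
due to Kloft and Blanchard \cite{kloft}. They replace the expansion by
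a citation of the Khintchine--Kahane inequality in Hilbert space, with
the hypercontractive constant. That inequality is the very moment
bound that the expansion serves to prove, so the main work is left to
the reference.

The logarithmic rate has also been obtained in other ways. Kakade,
Shalev-Shwartz and Tewari \cite{kakade} use the strong convexity of
group norms. Maurer and Pontil \cite{mp} and Hussain, Shawe-Taylor and
Marchand \cite{hussain} use the bounded difference inequality, and
already reach the leading term $\sqrt{2\log p}$. Maurer, Pontil and
Romera-Paredes \cite{mpr} use concentration of suprema to get a bound
that is sharper when each top eigenvalue is much smaller than the
trace. These results rest on general theorems, and they do not have
the form of the first bound in \eqref{eq:cmr}.

We give a complete proof of both bounds that needs no such theorem. Up
to its trace, a kernel matrix is an average of rank-one projections.
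By convexity, it is therefore enough to treat a single scalar sum of
random signs, whose exponential moment factors over the sample points.
The inequality $t\le e^{t-1}$ leads directly from the $r$th power to
this exponential. No power is expanded, no tail probability is
integrated, and $r$ need not be an integer.

The individual steps are classical. Bounding a maximum by a sum of
$r$th powers is common to \cite{cmr09,cmr10,kloft}, and the reduction
to quadratic forms is in \cite{cmr10}. Passing from scalar to
Hilbert-valued sums by convexity is a standard device, often phrased
as Minkowski's inequality. Bounding a power pointwise by exponentials
is a known way to estimate sub-Gaussian moments \cite{buldygin}, and
the estimate on $\cosh$ is the one behind Massart's finite class lemma
\cite{massart}. Our contribution is to show that these steps alone
prove the whole theorem, with smaller constants.

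Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:l1}
proves the bounds for convex combinations and states the resulting
margin bound. Section~\ref{sec:l2} does the same for $L_2$
regularization.

\section{Preliminaries}
\label{sec:prelim}

Let $K_1,\dots,K_p$ be positive semidefinite kernels on a set $X$, and
let $\rho>0$. Write $\mathbb H_K$ for the reproducing kernel Hilbert
space of a kernel $K$ and $\|\cdot\|_K$ for its norm. We study
\begin{equation*}
H_p=\Big\{h\in\mathbb H_K\colon K=\sum_{k=1}^p\mu_kK_k,\ \mu_k\ge0,\
\sum_{k=1}^p\mu_k=1,\ \|h\|_K\le1/\rho\Big\},
\end{equation*}
and the set $H'_p$ in which $\sum_k\mu_k=1$ is replaced by
$\sum_k\mu_k^2=1$. Given a sample $S=(x_1,\dots,x_m)$, let $\K$ and
$\K_k$ be the Gram matrices of $K$ and $K_k$. The hypotheses of
\cite{cmr09} are the functions $h=\sum_i\alpha_iK(x_i,\cdot)$ with
$\Alpha^\top\K\Alpha\le1/\rho^2$. Since
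$\|h\|_K^2=\Alpha^\top\K\Alpha$, they belong to our sets, and our
bounds apply to them.

Let $\Sig$ be uniformly distributed on $\{-1,+1\}^m$. The empirical
Rademacher complexity of a set $H$ is
\begin{equation*}
\Rad(H)=\frac1m\E\Big[\sup_{h\in H}\sum_{i=1}^m\sigma_ih(x_i)\Big].
\end{equation*}
It is non-negative for both of our sets, which contain $0$. Put
$Q_k=\Sig^\top\K_k\Sig\ge0$. For $h$ in either set, the reproducing
property and the Cauchy--Schwarz inequality give
\begin{equation}
\label{eq:cs}
\rho\sum_{i=1}^m\sigma_ih(x_i)
=\Big\langle\rho h,\sum_{i=1}^m\sigma_iK(x_i,\cdot)\Big\rangle_K
\le\sqrt{\Sig^\top\K\Sig}
=\Big(\sum_{k=1}^p\mu_kQ_k\Big)^{1/2}.
\end{equation}
We need only one fact about the signs. Since
$\cosh t=\sum_n\frac{t^{2n}}{(2n)!}\le\sum_n\frac{t^{2n}}{2^nn!}=e^{t^2/2}$,
independence gives
\begin{equation}
\label{eq:mgf}
\E\big[e^{\V\cdot\Sig}\big]=\prod_{i=1}^m\cosh v_i\le e^{\|\V\|_2^2/2}
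\qquad\text{for all }\V\in\mathbb R^m .
\end{equation}

\section{Rademacher complexity bound for $H_p$}
\label{sec:l1}

\begin{theorem}
\label{th:l1}
Let $S$ be a sample of size $m$, let $r\ge2$ be real, and put
$\tau_k=\sqrt{r\Tr[\K_k]}$. Then
\begin{equation}
\label{eq:trace}
\Rad(H_p)\le\frac{2^{1/r}}{\sqrt e}\,\frac{\|\Tau\|_r}{m\rho}.
\end{equation}
In particular, if $p>1$ and $K_k(x,x)\le R^2$ for every $x$ and $k$,
then
\begin{equation}
\label{eq:log}
\Rad(H_p)\le\sqrt{\frac{2\log(2p)\,R^2/\rho^2}{m}} .
\end{equation}
\end{theorem}

\begin{proof}
Diagonalize $\K_k=\Tr[\K_k]\sum_{j=1}^mw_{kj}\U_{kj}\U_{kj}^\top$,
with unit vectors $\U_{kj}$ and weights $w_{kj}\ge0$ such that
$\sum_jw_{kj}=1$ (any such weights will do if $\K_k=0$). Setting
$Z_{kj}=\U_{kj}\cdot\Sig/\sqrt r$, we have
$Q_k=\tau_k^2\sum_jw_{kj}Z_{kj}^2$. By \eqref{eq:cs},
$m\rho\,\Rad(H_p)\le\E[\max_k\sqrt{Q_k}]$. Hence
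\begin{align*}
\big(m\rho\,\Rad(H_p)\big)^r
&\le\sum_k\E\big[Q_k^{r/2}\big]
&&\text{(Jensen's inequality, maximum $\le$ sum)}\\
&\le\sum_{k,j}\tau_k^r\,w_{kj}\E\big[|Z_{kj}|^r\big]
&&\text{(convexity of $t\mapsto t^{r/2}$)}\\
&\le\sum_{k,j}\tau_k^r\,w_{kj}\,e^{-r}\E\big[e^{rZ_{kj}}+e^{-rZ_{kj}}\big]
&&\text{($|z|\le e^{|z|-1}$)}\\
&\le2e^{-r/2}\,\|\Tau\|_r^r
&&\text{(\eqref{eq:mgf} with $\V=\pm\sqrt r\,\U_{kj}$),}
\end{align*}
which is \eqref{eq:trace}. If $K_k(x,x)\le R^2$, then
$\|\Tau\|_r\le p^{1/r}\sqrt{rmR^2}$. The choice $r=2\log(2p)\ge2$
makes $(2p)^{1/r}=\sqrt e$ and gives \eqref{eq:log}.
\end{proof}

The theorem contains both bounds in \eqref{eq:cmr}, because
$2^{1/r}\le\sqrt2<\sqrt e$ for $r\ge2$, and
$2\log(2p)\le4\log p<2e\lceil\log p\rceil$ for $p\ge2$. Bound
\eqref{eq:log} also improves on the factor
$\frac{23}{22}e\lceil\log p\rceil$ of \cite{cmr10}.\footnote{For
$p=2$, we have $2\log4<2.8<\frac{23}{22}e$. For $p\ge3$, we have
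$n=\lceil\log p\rceil\ge2$, so
$2\log(2p)\le2n+2\log2\le(2+\log2)n<en$.}

The case of rank one gives a useful measure of the argument. If
$\K_k=\V_k\V_k^\top$ for every $k$, then $\Rad(H_p)$ is the complexity
of the $2p$ vectors $\pm\V_k/\rho$, and \eqref{eq:log} is exactly
Massart's bound \cite{massart} for that finite set. Kernels of
arbitrary rank cost one more line, the second of the chain, and
nothing in the constant.

To pass to binary classification, let $(x_i,y_i)$, $1\le i\le m$, be
drawn independently from a distribution on $X\times\{-1,+1\}$. Write
$\err(h)=\Pr[yh(x)<0]$, and let $\widehat{\err}(h)$ be the fraction of
indices with $y_ih(x_i)\le1$. These are the points at which $\rho h$,
a function of norm at most one, has margin at most $\rho$.

\begin{corollary}
\label{cor:l1}
Suppose that $p>1$ and $K_k(x,x)\le R^2$ for every $x$ and $k$. Fix
$\delta\in(0,1)$. With probability at least $1-\delta$, every
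$h\in H_p$ satisfies
\begin{equation*}
\err(h)\le\widehat{\err}(h)+2\sqrt{\frac{2\log(2p)\,R^2/\rho^2}{m}}
+3\sqrt{\frac{\log(2/\delta)}{2m}} .
\end{equation*}
\end{corollary}

\begin{proof}
For a set $H$ of real functions fixed before the sample is drawn, the
standard margin bound \cite{kp,mrt} states that, with probability at
least $1-\delta$, every $h\in H$ satisfies
$\err(h)\le\widehat{\err}(h)+2\Rad(H)+3\sqrt{\log(2/\delta)/(2m)}$.
Take $H=H_p$ and apply \eqref{eq:log}.
\end{proof}

\section{Rademacher complexity bound for $H'_p$}
\label{sec:l2}

The constraint on the weights $\mu_k$ was used only in the first line
of the chain. The second theorem of \cite{cmr09} therefore follows as
well, again with a smaller constant.

\begin{theorem}
\label{th:l2}
Let $S$ be a sample of size $m$, let $2\le r\le4$, and put
$\tau_k=\sqrt{r\Tr[\K_k]}$. Then
\begin{equation*}
\Rad(H'_p)\le\frac{2^{1/r}}{\sqrt e}\,\frac{\|\Tau\|_r}{m\rho}.
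\end{equation*}
In particular, if $K_k(x,x)\le R^2$ for every $x$ and $k$, then
\begin{equation*}
\Rad(H'_p)\le\frac{2(2p)^{1/4}}{\sqrt e}\sqrt{\frac{R^2/\rho^2}{m}}
\le\frac32\,p^{1/4}\sqrt{\frac{R^2/\rho^2}{m}} .
\end{equation*}
\end{theorem}

\begin{proof}
By the Cauchy--Schwarz inequality and $r/2\le2$,
\begin{equation*}
\sum_k\mu_kQ_k\le\Big(\sum_kQ_k^2\Big)^{1/2}
\le\Big(\sum_kQ_k^{r/2}\Big)^{2/r}.
\end{equation*}
With \eqref{eq:cs} and Jensen's inequality, this gives
$(m\rho\,\Rad(H'_p))^r\le\sum_k\E[Q_k^{r/2}]$. The other three lines
of the chain apply unchanged. For the second claim, take $r=4$ and use
$\|\Tau\|_4\le2p^{1/4}\sqrt{mR^2}$.
\end{proof}

The signs of the $\mu_k$ play no role here, so negative weights may be
allowed whenever $K$ remains positive semidefinite. Using
Theorem~\ref{th:l2} in the proof of Corollary~\ref{cor:l1} gives the
corresponding margin bound.

\begin{corollary}
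Suppose that $K_k(x,x)\le R^2$ for every $x$ and $k$. Fix
$\delta\in(0,1)$. With probability at least $1-\delta$, every
$h\in H'_p$ satisfies
\begin{equation*}
\err(h)\le\widehat{\err}(h)+3p^{1/4}\sqrt{\frac{R^2/\rho^2}{m}}
+3\sqrt{\frac{\log(2/\delta)}{2m}} .
\end{equation*}
\end{corollary}

\section{Conclusion}

Once each kernel matrix is diagonalized, the Rademacher bounds of
Cortes, Mohri and Rostamizadeh follow from the Cauchy--Schwarz
inequality, convexity, and the two estimates $t\le e^{t-1}$ and
$\cosh t\le e^{t^2/2}$. The argument also explains the logarithm.
Learning a convex combination of $p$ bounded kernels obeys the same
bound as choosing one of $p$ bounded features and a sign, because each
kernel matrix is an average of matrices of rank one with the same
trace.

\begin{thebibliography}{99}

\bibitem{buldygin}
V.~V. Buldygin and Yu.~V. Kozachenko.
\emph{Metric Characterization of Random Variables and Random Processes}.
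American Mathematical Society, 2000.

\bibitem{cmr09}
C.~Cortes, M.~Mohri, and A.~Rostamizadeh.
New generalization bounds for learning kernels.
arXiv:0912.3309, 2009.

\bibitem{cmr10}
C.~Cortes, M.~Mohri, and A.~Rostamizadeh.
Generalization bounds for learning kernels.
In \emph{ICML}, 2010.

\bibitem{hussain}
Z.~Hussain, J.~Shawe-Taylor, and M.~Marchand.
A note on improved loss bounds for multiple kernel learning.
arXiv:1106.6258.

\bibitem{kakade}
S.~M. Kakade, S.~Shalev-Shwartz, and A.~Tewari.
Regularization techniques for learning with matrices.
\emph{JMLR}, 13, 2012. arXiv:0910.0610.

\bibitem{kloft}
M.~Kloft and G.~Blanchard.
The local Rademacher complexity of $\ell_p$-norm multiple kernel learning.
arXiv:1103.0790, 2011.

\bibitem{kp}
V.~Koltchinskii and D.~Panchenko.
Empirical margin distributions and bounding the generalization error
of combined classifiers.
\emph{Annals of Statistics}, 30:1--50, 2002.

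\bibitem{lanckriet}
G.~Lanckriet, N.~Cristianini, P.~Bartlett, L.~El~Ghaoui, and M.~Jordan.
Learning the kernel matrix with semidefinite programming.
\emph{JMLR}, 5:27--72, 2004.

\bibitem{massart}
P.~Massart.
Some applications of concentration inequalities to statistics.
\emph{Annales de la Facult\'e des Sciences de Toulouse}, 9:245--303, 2000.

\bibitem{mp}
A.~Maurer and M.~Pontil.
Structured sparsity and generalization.
\emph{JMLR}, 13:671--690, 2012.

\bibitem{mpr}
A.~Maurer, M.~Pontil, and B.~Romera-Paredes.
An inequality with applications to structured sparsity and multitask
dictionary learning.
In \emph{COLT}, 2014. arXiv:1402.1864.

\bibitem{mrt}
M.~Mohri, A.~Rostamizadeh, and A.~Talwalkar.
\emph{Foundations of Machine Learning}, second edition, Chapter~5.
MIT Press, 2018.

\bibitem{srebro}
N.~Srebro and S.~Ben-David.
Learning bounds for support vector machines with learned kernels.
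In \emph{COLT}, 2006.

\end{thebibliography}

\end{document}
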